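# Breakdown of the Variational Gaussian Approximation for Poisson Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational Gaussian approximation (VGA) supplies a mean and a covariance for the posterior distribution of the log-linear Poisson model with a Gaussian prior. We determine how far these can be from the true posterior moments, in the worst case over all forward matrices, priors and data. The answer involves two numbers computed from the VGA itself: the effective dimension $r\ge1$ and the largest variance $v$ of a log-intensity. The relative error of the covariance tends to zero uniformly if and only if $rv^4\to0$. Once $M=rv\min(1,v)^3$ exceeds two, the worst overestimation of a variance is by a factor of order $\min(M/\ln M,r)$. The worst underestimation factor instead grows exponentially in $M$ until it reaches the order $M^2/v$. The worst error of the mean is then of order $M/\sqrt v$ standard deviations of the VGA. The upper bounds hold in every dimension, and the lower bounds come from explicit denoising problems.

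## 1 Introduction

This paper studies the reliability of Gaussian error bars for inverse problems with count data. For the Poisson model with the log link and a Gaussian prior, the posterior moments have no closed form. The variational Gaussian approximation (VGA) replaces the posterior $p$ by the Gaussian $q$ minimizing $\mathrm D_{\rm KL}(q\|p)$.

Arridge, Ito, Jin and Zhang [1] proved that this minimizer exists and is unique, and derived its optimality system. In a test problem with 100 unknowns, its mean and covariance agreed closely with those obtained by sampling. They left open the analysis of its accuracy. We determine how far such agreement extends, and how large the errors become when it ends.

The contributions are threefold. First, we construct problems for which the VGA overestimates a variance by an arbitrarily large factor, and others for which it underestimates one by such a factor. In these problems, the VGA fits the data exactly, its mean equals the prior mean, and it assigns arbitrarily small variances to all log-intensities. Second, we prove upper bounds for every problem, which match our examples up to absolute constants, one of them in an exponent. In particular, the two kinds of failure obey different growth laws. Third, we locate the onset of failure at $rv^4\asymp1$. For $m$ unknowns and $n$ observations with $v\le m/n$, this is the threshold $m\asymp n^{4/5}$.

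We now turn to earlier work. The closest result is that of Katsevich and Rigollet [8]. For $m^2\lesssim n$, they bound the normalized errors of the mean and covariance by $m^3/n^{3/2}$ and $m^2/n$, up to factors involving derivatives of the potential. They assume polynomial growth of these derivatives, which excludes the exponential. Hall, Ormerod and Wand [5] treat parameter estimation in a Poisson mixed model, and Lu, Stuart and Weber [11] treat small noise limits in fixed dimension.

For the Laplace approximation, error bounds and lower bounds appear in [6], and bounds involving effective dimensions in [9]. The expansions in [7] approach the range $m\ll n$, assuming derivative tensors bounded in operator norm. Overestimation of variances is known for mixture targets [14] and for factorized approximations [13]. Here the posterior is log-concave and the covariance is unrestricted. None of these works gives the size of the moment errors for Poisson data after the approximation has broken down.

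Several ideas in the proofs are borrowed. Integration by parts and the Brascamp–Lieb inequality were used to analyze expectation propagation in [4]. The cancellation of Hermite coefficients in the appendix follows [8]. Our main example contains a mixed model of the type in [5], in which small biases accumulate in a shared parameter, as in the Neyman–Scott problem [12].

Section 2 describes the setting and states the main theorem. Sections 3 and 4 prove the upper and lower bounds, respectively. An appendix contains a scalar computation.

## 2 Notation and problem setting

We write $(\cdot,\cdot)$ and $|\cdot|$ for the Euclidean inner product and norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Symmetric matrices are ordered by positive semidefiniteness. For a random variable $X$, let $\|X\|_2=(\mathbb EX^2)^{1/2}$. The letter $c$ denotes a positive absolute constant whose value may change, and $a\asymp b$ means $c^{-1}b\le a\le cb$.

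A problem consists of a matrix $A\in\mathbb R^{n\times m}$ with rows $a_i^t$, data $y\in\mathbb N^n$ with likelihood $y_i\sim\mathrm{Pois}(e^{(a_i,x)})$, and a prior $\mathcal N(\mu_0,C_0)$ with $C_0>0$. By [1, Theorem 3.2 and Corollary 3.1], the VGA $\mathcal N(\bar x,C)$ is the unique solution of
$$
A^t(y-d)=C_0^{-1}(\bar x-\mu_0),\qquad C^{-1}=C_0^{-1}+A^t\mathrm{diag}(d)A,\qquad d_i=e^{(a_i,\bar x)+v_i/2},\tag{2.1}
$$
where $v_i=a_i^tCa_i$. Its effective dimension is
$$
\sum_i d_iv_i=\mathrm{tr}(I-C_0^{-1}C)\le\mathrm{rank}\,A.
$$
For $r\ge1$ and $v>0$, let $\mathcal P(r,v)$ be the class of all problems, of any size, with $\sum_i d_iv_i\le r$ and $\max_iv_i\le v$.

Let $\mu$ and $\Sigma$ be the mean and covariance of $z=C^{-1/2}(x-\bar x)$ under the true posterior. We measure the errors by
$$
e_{\bar x}=|\mu|,\qquad e_C=\|\Sigma-I\|,\qquad \rho_{\rm over}=\|\Sigma^{-1}\|,\qquad \rho_{\rm under}=\|\Sigma\|.
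$$
The last two are the largest factors by which the VGA overestimates and underestimates the variance of a linear functional. All four are invariant under affine changes of the unknown.

**Theorem 2.1.** *Let $r\ge1$, $v>0$ and $M=rv\min(1,v)^3$. With suprema taken over $\mathcal P(r,v)$, the following statements hold.*

(i) $\sup e_{\bar x}\asymp v^{-1/2}(\sqrt M+M)$.

(ii) *If $M\le2$, then* $\sup e_C\asymp v+\sqrt M$.

(iii) *If $M\ge2$, then* $\sup\rho_{\rm over}\asymp\min(M/\ln M,\,r)$.

(iv) *If $M\ge2$, then*
$$
c^{-1}\min(e^{M/c},M^2/v)\le\sup\rho_{\rm under}\le c\min(e^{cM},M^2/v).
$$

*Moreover, every problem in the class satisfies $\rho_{\rm over}\le3(r+1)$.*

**Remark 2.1.** The classes increase with $v$, so (ii) shows that $\sup e_C\to0$ if and only if $rv^4\to0$. Part (iv) gives the exact order $M^2/v$ once $M\ge c\ln(2+1/v)$. For smaller $M$, the constant in the exponent is not determined.

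## 3 Upper bounds

In this section we fix a problem in $\mathcal P(r,v)$. Expectations refer to its posterior.

### 3.1 Preliminary estimates

Let $b_i=C^{1/2}a_i$, $P=C^{1/2}C_0^{-1}C^{1/2}$ and $\xi_i=(b_i,z)-v_i/2$. By (2.1), the density of $z$ is proportional to $e^{-V}$, where
$$
V(z)=\tfrac12z^tPz+\sum_id_i(e^{\xi_i}-\xi_i),\qquad P+\sum_id_ib_ib_i^t=I,\qquad |b_i|^2=v_i.\tag{3.1}
$$
This density has Gaussian tails. Hence all expectations below are finite, and integration by parts gives, for every affine map $g:\mathbb R^m\to\mathbb R^m$,
$$
\mathbb E[z^tPg]+\sum_id_i\,\mathbb E[(e^{\xi_i}-1)(b_i,g)]=\mathrm{div}\,g.\tag{3.2}
$$

The Brascamp–Lieb inequality [3] states that the covariance of a density $e^{-W}$ with $\nabla^2W>0$ is at most the expectation of $(\nabla^2W)^{-1}$. Applying it to exponential tilts and integrating twice gives
$$
\Sigma\le P^{-1},\qquad \ln\mathbb Ee^{(\theta,z-\mu)}\le\tfrac12\theta^tP^{-1}\theta.\tag{3.3}
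$$

Every scalar affine function $X$ of $z$ is log-concave. If its standard deviation $\sigma$ is positive, then its density is at most $1/\sigma$, and $\mathbb P(X\ge\mathbb EX)\ge1/e$ [10, Section 5]. Applying this to $\pm X$ yields
$$
\mathbb P(X-\mathbb EX\ge\sigma/8)\ge\tfrac15,\qquad \mathbb P(|X|\ge\|X\|_2/8)\ge\tfrac15.\tag{3.4}
$$
Borell's lemma [2] gives $\mathbb E\exp(|X|/(c\|X\|_2))\le2$. Thus there is an absolute $s_0\in(0,1)$ such that
$$
\|X\|_2\le2s_0\quad\Longrightarrow\quad \mathbb Ee^{|X|}\le2,\qquad \mathbb E[|X|^je^{2|X|}]\le c\|X\|_2^j\quad(1\le j\le8).\tag{3.5}
$$
We also use the elementary fact that a density on $\mathbb R$ bounded by $D$ has variance at least $1/(12D^2)$.

The first lemma compares $\Sigma^{-1}$ with two averages of the Hessian. Define
$$
w_i^+=\mathbb Ee^{\xi_i},\qquad w_i^-=(\mathbb Ee^{-\xi_i})^{-1},\qquad H_\pm=P+\sum_id_iw_i^\pm b_ib_i^t.
$$

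**Lemma 3.1.** *We have $H_-\le\Sigma^{-1}\le H_+$. The centered vector $\zeta=\Sigma^{-1}(z-\mu)-\nabla V$ has covariance $H_+-\Sigma^{-1}$.*

*Proof.* Integration by parts gives $\mathbb E\nabla V=0$, $\mathbb E[\nabla V(z-\mu)^t]=I$ and $\mathbb E[\nabla V\nabla V^t]=H_+$. These imply the assertion about $\zeta$, and hence the upper bound.

For positive weights $w_i$, put $H=P+\sum_id_iw_ib_ib_i^t$. The Cauchy–Schwarz inequality gives
$$
(H\theta)^t(\nabla^2V)^{-1}H\theta=\sup_{u\ne0}\frac{(H\theta,u)^2}{u^t\nabla^2Vu}\le\theta^tP\theta+\sum_id_iw_i^2e^{-\xi_i}(b_i,\theta)^2.\tag{3.6}
$$
With $w_i=w_i^-$, the right side has expectation $\theta^tH_-\theta$. The Brascamp–Lieb inequality then yields $H_-\Sigma H_-\le H_-$, which is the lower bound. ∎

### 3.2 Energy estimates

Call an affine map $g$ *admissible* if $\mathbb Eg=\mu$ and $\mathrm{Cov}(z-g)\le4I$. For such a map, set
$$
X_i=(b_i,g),\qquad Y_i=(b_i,z-g),\qquad s_i=\|X_i\|_2.
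$$
Then $\xi_i=X_i+Y_i-v_i/2$, $\mathbb EY_i=0$ and $\mathbb EY_i^2\le4v_i$. With $\phi(s)=\min(s,s^2)$, define
$$
J(g)=\mathbb E[g^tPg]+\sum_id_i\phi(s_i)+\sum_{i:\,w_i^+\ge16}d_iw_i^+\ln w_i^+.
$$
We shall use the inequalities $x(e^x-1)\ge\frac12\phi(|x|)$ and $\phi(a+b)\le4(\phi(a)+\phi(b))$.

The following estimate holds for all $v$.

**Lemma 3.2.** *We have $H_+\le3(r+1)I$, and some admissible $g$ satisfies $J(g)\le cr$.*

*Proof.* Fix a unit vector $\theta$, and let
$$
S=\big(P^{1/2}(I-\theta\theta^t)P^{1/2}\big)^{1/2},\qquad Q=P^{-1/2}SP^{1/2},\qquad g=z-Q(z-\mu).
$$
Since $QP^{-1}Q^t=I-\theta\theta^t$, (3.3) shows that $g$ is admissible and that
$$
\ln\mathbb Ee^{Y_i}\le\tfrac12\big(v_i-(b_i,\theta)^2\big).
$$
Since $0\le S\le I$, we have $\mathrm{div}\,g\le m-\mathrm{tr}\,S^2\le r+1$. Also, $Q^tP(I-Q)=P^{1/2}(S-S^2)P^{1/2}\ge0$, so $\mathbb E[z^tPg]\ge\mathbb E[g^tPg]$.

Jensen's inequality for the posterior reweighted by $e^{\xi_i}/w_i^+$ gives
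$$
\mathbb E[e^{\xi_i}(Y_i-\xi_i)]\le w_i^+\ln(\mathbb Ee^{Y_i}/w_i^+).
$$
Consequently,
$$
\mathbb E[(e^{\xi_i}-1)X_i]\ge\chi_i+\tfrac12w_i^+(b_i,\theta)^2-\tfrac12v_i,
$$
where
$$
\chi_i=w_i^+\ln w_i^+-\mathbb E\xi_i=(w_i^+-1)\ln w_i^++\ell_i,\qquad \ell_i=\ln\mathbb Ee^{\xi_i-\mathbb E\xi_i}\ge0.
$$
Substitution into (3.2) yields
$$
\mathbb E[g^tPg]+\sum_id_i\chi_i+\tfrac12\theta^t(H_+-P)\theta\le\tfrac32r+1.\tag{3.7}
$$
This proves the first assertion.

Let $\sigma$ be the standard deviation of $\xi_i$. By (3.4), $e^{\ell_i}\ge1+\frac15(e^{\sigma/8}-1-\sigma/8)$, so $\phi(\sigma)\le c\ell_i$. Moreover,
$$
s_i\le|\ln w_i^+|+\ell_i+\sigma+\tfrac12v_i+2\sqrt{v_i}.
$$
Hence $\phi(s_i)\le c(\chi_i+v_i)$. Finally, $w_i^+\ln w_i^+\le2\chi_i$ when $w_i^+\ge16$. Thus (3.7) gives $J(g)\le cr$. ∎

The next result is the main step. It gains a factor $v^3$ with no restriction on $r$. The map $g$ now retains only the mean and the directions in which the posterior is much wider than the VGA.

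**Lemma 3.3.** *There is an absolute $v_0>0$ such that, for $v\le v_0$, some admissible $g$ satisfies $J(g)\le crv^3$.*

*Proof.* We take $v_0\le\min(1/40,s_0^2/9)$. The constants below do not depend on $v_0$. Let $\Pi$ be the spectral projector of $\Sigma$ for the eigenvalues exceeding $4$, and set
$$
g=\mu+\Pi(z-\mu),\qquad T=(I-\Pi)\Sigma.
$$
Then $g$ is admissible and uncorrelated with $z-g$. Let $\sigma_i^2=\mathrm{Var}X_i$, and define
$$
\beta_i=\mathbb E[e^{Y_i-v_i/2}(e^{X_i}-1)X_i],\qquad \alpha_i=\mathbb E[(e^{Y_i-v_i/2}-1)X_i].
$$
Identity (3.2) becomes
$$
\mathcal E:=\mathbb E[g^tPg]+\sum_id_i\beta_i=\mathrm{tr}\,\Pi-\sum_id_i\alpha_i.\tag{3.8}
$$

*Step 1: comparison of $J$ with $\mathcal E$.* By (3.4) and Chebyshev's inequality, the event $\{|X_i|\ge s_i/8,\ |Y_i|\le1\}$ has probability at least $1/10$. Therefore $\phi(s_i)\le c\beta_i$.

For $a\ge2$ and all real $x$, we have $e^x\le a+2x(e^x-1)/\ln a$. By (3.5), it follows that
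$$
w_i^+\le2a+2\beta_i/\ln a.
$$
If $w_i^+\ge16$, the choice $a=w_i^+/4$ gives $w_i^+\ln w_i^+\le8\beta_i$. Hence $J(g)\le c\mathcal E$.

Split the indices into $G=\{i:s_i\le s_0\}$ and its complement $B$. The preceding bounds with $a=2$, together with $w_i^-\le w_i^+$, give
$$
1+s_i+w_i^\pm\le c\beta_i\qquad(i\in B).\tag{3.9}
$$
For $i\in G$ we have $s_i^2\le c\beta_i$ and $\|\xi_i\|_2\le2s_0$. Taylor's formula and (3.5), applied to $\pm\xi_i$ and $\pm(\xi_i-\mathbb E\xi_i)$, give
$$
\tfrac12\le w_i^\pm\le2,\qquad |w_i^\pm-1|\le c(s_i+v_i),\qquad w_i^+-w_i^-\le c(\sigma_i^2+v_i)\qquad(i\in G).\tag{3.10}
$$

*Step 2: the wide directions.* Lemma 3.1 and (3.10) imply
$$
2\Sigma^{-1}\ge P+\sum_Gd_ib_ib_i^t=I-\sum_Bd_ib_ib_i^t.
$$
Take traces against the positive semidefinite matrices $\Pi$ and $\Pi\Sigma$. Since $\mathrm{tr}(\Pi\Sigma^{-1})\le\frac14\mathrm{tr}\,\Pi$, we obtain from (3.9)
$$
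\mathrm{tr}\,\Pi\le2\sum_Bd_iv_i\le cv\mathcal E,\qquad \sum_Gd_i\sigma_i^2\le2\,\mathrm{tr}\,\Pi\le cv\mathcal E.\tag{3.11}
$$

*Step 3: second moments.* Let $(\lambda_j,\theta_j)$ be orthonormal eigenpairs of $\Sigma$, and put $\pi_{ij}=d_i(b_i,\theta_j)^2$. Then $\sum_i\pi_{ij}\le1$ and $\sum_j\pi_{ij}=d_iv_i$. By Lemma 3.1, (3.9) and (3.10),
$$
|\lambda_j^{-1}-1|\le c\sum_{i\in G}\pi_{ij}(s_i+v_i)+c\sum_{i\in B}\pi_{ij}\beta_i.
$$
The corresponding eigenvalue of $T-I$ has modulus at most $\min(3,4|\lambda_j^{-1}-1|)$. We use $\min(3,a+b)^2\le2a^2+6b$, apply Cauchy–Schwarz to the sum over $G$, and sum over $j$. This gives
$$
\|T-I\|_F^2\le c\sum_Gd_iv_i(s_i^2+v_i^2)+c\sum_Bd_iv_i\beta_i\le c(v\mathcal E+rv^2).
$$
Since $\mathbb EY_i^2-v_i=b_i^t(T-I)b_i$, it follows that
$$
\sum_id_i(\mathbb EY_i^2-v_i)^2\le v\sum_id_i|(T-I)b_i|^2\le c(v^2\mathcal E+rv^3).\tag{3.12}
$$

*Step 4: third moments.* Let $\eta_i=(Tb_i,\zeta)=Y_i-(Tb_i,\nabla V)$. By Lemma 3.1, $\|T\|\le4$, (3.9) and (3.10),
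$$
\sum_id_i\|\eta_i\|_2^2\le16\,\mathrm{tr}(H_+-H_-)\le cv(\mathcal E+r).\tag{3.13}
$$
For centered affine functions $F_1,F_2$, integration by parts gives $\mathbb E[F_1F_2\nabla V]=0$. Hence $\mathbb E[F_1F_2Y_i]=\mathbb E[F_1F_2\eta_i]$. Hölder's inequality and Borell's lemma now yield
$$
|\mathbb EY_i^3|\le cv\|\eta_i\|_2,\qquad |\mathrm{Cov}(X_i,Y_i^2)|\le c\sigma_i\sqrt v\,\|\eta_i\|_2.
$$

*Step 5: closing the estimate.* By (3.5), the expansion
$$
e^{Y_i-v_i/2}-1=Y_i+\tfrac12(Y_i^2-v_i)+\tfrac16(Y_i^3-3v_iY_i)+O(v_i^2)
$$
holds in $L^2$. Split $X_i$ into its mean and its centered part, and recall that $\mathbb E[X_iY_i]=0$. By Step 4,
$$
|\alpha_i|\le cs_i\big(|\mathbb EY_i^2-v_i|+v\|\eta_i\|_2+v_i^2\big)+c\sigma_i\big(\sqrt v\,\|\eta_i\|_2+v_i^{3/2}\big).
$$
Cauchy–Schwarz and (3.11)–(3.13) therefore give
$$
\sum_Gd_i|\alpha_i|\le c\,\mathcal E^{1/2}(v^2\mathcal E+rv^3)^{1/2}.
$$
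For $i\in B$, we use instead $|\alpha_i|\le c\sqrt v\,s_i\le c\sqrt v\,\beta_i$. Inserting these bounds and (3.11) into (3.8), we obtain
$$
\mathcal E\le c\sqrt v\,\mathcal E+c(rv^3\mathcal E)^{1/2}.
$$
For sufficiently small $v_0$, this implies $\mathcal E\le crv^3$. ∎

### 3.3 Proof of the upper bounds in Theorem 2.1

Take $g$ from Lemma 3.3 if $v\le v_0$, and from Lemma 3.2 otherwise. In both cases $J(g)\le cM/v$.

*The mean.* Let $R^2=\mathbb E|g|^2$, so that $s_i\le\sqrt vR$. By (3.1),
$$
R^2=\mathbb E[g^tPg]+\sum_id_is_i^2\le(1+\sqrt vR)J(g).
$$
Thus
$$
\sqrt vR\le c(\sqrt M+M),\qquad |\mu|\le R,\qquad \|\Sigma\|\le(2+R)^2.\tag{3.14}
$$
This proves the upper bound in (i). Since $M^2/v\ge1$ for $M\ge2$, it also gives the bound $cM^2/v$ in (iv).

*Overestimation.* For a unit vector $\theta$ and $a\ge16$,
$$
\theta^tH_+\theta\le a+v\sum_{w_i^+>a}d_iw_i^+\le a+\frac{cM}{\ln a}.
$$
Choose $a=16+\sqrt M$. Together with Lemmas 3.1 and 3.2, this proves the upper bound in (iii) and the last assertion of the theorem.

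*Underestimation.* We claim that, for all $M$,
$$
\|\Sigma\|\le ce^{cM}.\tag{3.15}
$$
For $v>v_0$, this follows from (3.14). Otherwise, fix a unit vector $\theta$ and consider the convex function
$$
h(z)=\theta^tP\theta+\sum_id_i(b_i,\theta)^2e^{-\xi_i}.
$$
By (3.6) with $w_i=1$, we have $\theta^t(\nabla^2V)^{-1}\theta\le h$. By (3.5), $\mathbb E[he^{-\sqrt v|g|}]\le2$. Two applications of Markov's inequality show that $h\le h_0:=8e^{2\sqrt vR}$ with probability at least $1/2$.

The density $p'\propto pe^{-h/h_0}$ therefore satisfies $p'\le6pe^{-h/h_0}$. Its potential has Hessian at least $\nabla^2V$, so the Brascamp–Lieb inequality gives
$$
\mathrm{Var}_{p'}(\theta^tz)\le6\,\mathbb E[he^{-h/h_0}]\le3h_0.
$$
Under $p'$, the density of $\theta^tz$ is at most $6(\theta^t\Sigma\theta)^{-1/2}$. Hence the same variance is at least $\theta^t\Sigma\theta/432$. With (3.14), this proves (3.15) and the upper bound in (iv).

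*Small errors.* If $v\le v_0$ and $M$ is below a small absolute constant, then $s_i\le c\sqrt M\le s_0$ for all $i$. Lemma 3.1 and (3.10) give $\Sigma\le2I$ and $\|\Sigma^{-1}-I\|\le c(v+\sqrt M)$, which imply the upper bound in (ii). In the remaining cases with $M\le2$, the quantity $v+\sqrt M$ is bounded below, and (3.15) suffices. ∎

## 4 Examples and lower bounds

We construct problems with a prescribed VGA. Choose an invertible $A$, a prior covariance $C_0$, a positive vector $d$ and any data $y$. Define $C$, $\bar x$ and $\mu_0$ by the second, third and first equations in (2.1), respectively. After translating $\bar x$ to the origin, the negative log posterior is, up to a constant,
$$
\tfrac12x^tC_0^{-1}x+\sum_id_i\big(e^{(a_i,x)-v_i/2}-(a_i,x)\big).\tag{4.1}
$$
By (3.1), $v_i\le1/d_i$ and $\sum_id_iv_i\le m$.

Each example contains a prior precision $\gamma>0$, and we compute the errors at $\gamma=0$. Expression (4.1) is bounded below by the coercive convex function obtained by setting $\gamma=0$ and $v_i=1/d_i$. By dominated convergence, the computed errors are limits of errors for proper priors. They are therefore lower bounds for the suprema.

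### 4.1 A decoupled example

Take $m=\lfloor r\rfloor$, $A=I$, $C_0^{-1}=\gamma I$ and $d_i=d=1/v$. At $\gamma=0$, we have $C=vI$, and the variables $de^{x_i-v/2}$ are independent with the Gamma distribution of shape $d$. Thus
$$
\mathbb Ex_i=\psi(d)-\ln d+\frac1{2d},\qquad \mathrm{Var}\,x_i=\psi'(d),
$$
where $\psi$ is the digamma function. Binet's formula reads
$$
\psi(d)-\ln d+\frac1{2d}=-\int_0^\infty\Big(\frac12\coth\frac s2-\frac1s\Big)e^{-sd}\,\mathrm ds.
$$
The bracket is at least $c^{-1}\min(s,1)$. The formula and its derivative give
$$
e_{\bar x}\ge c^{-1}\sqrt{rv}\min(1,v),\qquad \rho_{\rm under}\ge1+v/2.\tag{4.2}
$$

### 4.2 A coupled example

In the next example, many coordinates $x_j$ exert a small pull on a shared coordinate $t$, and the VGA misses this pull. The value of $t$ in turn controls how much information two further observations carry about a coordinate $u$.

Let the unknown be $(x_1,\dots,x_N,t,u)$, with log-intensities
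$$
x_1,\ \dots,\ x_N,\quad t+u,\quad t-u.
$$
For an integer $k$ and $\lambda>0$, prescribe $d=(k,\dots,k,\lambda/2,\lambda/2)$. For $L\ne0$, set
$$
K=\frac N{k^3},\qquad \widetilde M=\frac K\lambda,\qquad \epsilon=\frac1{k^2L},\qquad \kappa=Nk\epsilon^2=\frac K{L^2}.
$$
Let $C_0^{-1}$ have the quadratic form
$$
k\sum_j(x_j-\epsilon t)^2+\kappa t^2+\gamma u^2.
$$
At $\gamma=0$, the second equation in (2.1) gives
$$
C_{uu}=\frac1\lambda,\qquad C_{tt}=\frac1{\lambda+3\kappa/2},\qquad C_{tu}=0,\qquad C_{jj}=\frac1{2k}+2\Delta,
$$
where $\Delta=\epsilon^2C_{tt}/8\ge0$. The last two log-intensities have variance $v_*=C_{tt}+C_{uu}\le2/\lambda$.

The following lemma, proved in Appendix A, quantifies the pull.

**Lemma 4.1.** *Let $f(s)$ be the mean of the density proportional to*
$$
\exp\big(-k(e^{x-1/(4k)}-x)-\tfrac k2(x-s)^2\big).
$$
*Then $0\le f'\le1$, $|f''|\le c\sqrt k$, and $f(0)=\frac1{384k^2}+O(k^{-5/2})$ as $k\to\infty$.*

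The sign of $L$ determines the direction of the failure.

**Proposition 4.1.** *There are absolute constants $k_0\ge2$ and $M_0$ such that the following hold for $k\ge k_0$ and $\gamma=0$.*

(a) *If $\lambda=2k$ and $L=\widetilde M^{1/2}\ge10^4/\lambda$, then $\rho_{\rm over}\ge1+L/4800$.*

(b) *If $\widetilde M\ge M_0$, $\lambda\ln\widetilde M\ge1$ and $L=3200\ln\widetilde M$, then $\rho_{\rm over}\ge c^{-1}\widetilde M/\ln\widetilde M$.*

(c) *If $K\ge1600$ and $L=-\widetilde M/1600$, then, with $\ell=\widetilde M/1600^2$,*
$$
e_{\bar x}\ge\ell\sqrt\lambda,\qquad \rho_{\rm under}\ge c^{-1}\min(e^{\ell/2},\lambda\ell^2).
$$

*Proof.* Integrate out the $x_j$ in (4.1). The marginal potential of $(t,u)$ is
$$
U(t)+\Lambda\cosh u-\lambda t,\qquad \Lambda=\lambda e^{t-v_*/2},
$$
where
$$
U'(t)=\kappa t+Nk\epsilon\big(\epsilon t-\Delta-f(\epsilon t-\Delta)\big).
$$
By Lemma 4.1, $\kappa\le U''\le2\kappa$ and $|U'''|\le c\kappa|\epsilon|\sqrt k$. For large $k$, it also gives
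$$
U'(0)=-\omega K/L,\qquad \omega=k^2(\Delta+f(-\Delta))\ge k^2f(0)\ge\tfrac1{400}.
$$
The $(t,t)$ entry of the inverse Hessian of the marginal potential is at most $1/\kappa$. Writing $t_p=\mathbb Et$, we obtain as in (3.3)
$$
\mathrm{Var}\,t\le1/\kappa,\qquad \mathbb Ee^{\pm(t-t_p)}\le e^{1/(2\kappa)}.
$$
Thus $|\mathbb EU'(t)-U'(t_p)|\le c|\epsilon|\sqrt k\le1/(k|L|)$ for $k\ge k_0$. Integration by parts in $t$ now gives, for some $\vartheta\in[1,2]$,
$$
\big|\vartheta\kappa t_p-\omega K/L+\mathbb E[\Lambda\cosh u]-\lambda\big|\le\frac1{k|L|}.\tag{4.3}
$$

Given $t$, the variable $u$ is symmetric and $\mathbb E[\Lambda u\sinh u\,|\,t]=1$. Since $\cosh u-1\le\frac12u\sinh u$, we have $\mathbb E[\Lambda\cosh u\,|\,t]\le\Lambda+\frac12$. The Cramér–Rao and Brascamp–Lieb inequalities then give
$$
\frac1{\Lambda+1/2}\le\mathrm{Var}(u\,|\,t)\le\frac1\Lambda.\tag{4.4}
$$

In cases (a) and (b) we have $kL\ge2$. Put $\tau=t_p-v_*/2+1/(2\kappa)$. Then $\mathbb E\Lambda\le\lambda e^\tau$ and $\lambda\,\mathbb E\Lambda^{-1}\le e^{1/\kappa-\tau}$. Hence (4.3) and (4.4) imply
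$$
2\kappa\max(\tau+\lambda^{-1},0)+\lambda(e^\tau-1)\ge\frac K{400L}-1,\qquad \rho_{\rm over}\ge\frac{C_{uu}}{\mathrm{Var}\,u}\ge e^{\tau-1/\kappa}.\tag{4.5}
$$

In case (a), $\kappa=\lambda$ and $K/L=\lambda L$. The first inequality gives
$$
2\max(\tau,0)+e^\tau-1\ge L/400-3/\lambda\ge L/800.
$$
Thus $e^\tau\ge1+L/2400$, and
$$
\rho_{\rm over}\ge(1-\lambda^{-1})(1+L/2400)\ge1+L/4800.
$$

In case (b), a sufficiently large $M_0$ ensures $K\ge\widetilde M/\ln\widetilde M\ge L^2\ge1600L$. In particular, $\kappa\ge1$. If $\tau\ge\ln\widetilde M$, the assertion follows at once. Otherwise, the first term in (4.5) is at most $K/(800L)$. Then $e^\tau\ge\widetilde M/(1600L)$, which again proves (b).

In case (c), we have $-\omega K/L\ge4\lambda$ and $1/(k|L|)\le\lambda$. By (4.3), $t_p\le-\lambda/\kappa=-\ell$. Consequently,
$$
e_{\bar x}\ge|t_p|/\sqrt{C_{tt}}\ge\ell\sqrt\lambda.
$$
The event $\{t\le t_p\}$ has probability at least $1/e$, and on it $\Lambda\le\lambda e^{-\ell}$. If $\lambda\ge e^{\ell/2}$, then (4.4) gives $\lambda\mathrm{Var}(u\,|\,t)\ge\frac23e^{\ell/2}$ on this event. If $\lambda<e^{\ell/2}$, then on this event $\Lambda\cosh u\le1$ for $|u|\le\ell/2$. The conditional density of $u$ is then at most $e/\ell$, so its variance is at least $\ell^2/(12e^2)$. Since $\rho_{\rm under}\ge\lambda\mathrm{Var}\,u$, this proves (c). ∎

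### 4.3 Proof of the lower bounds in Theorem 2.1

For $r\ge4$, choose
$$
N=\lfloor r\rfloor-2,\qquad k=\max(k_0,\lceil1/v\rceil),\qquad \lambda=\begin{cases}2k,&v\le1,\\ 2/v,&v>1.\end{cases}
$$
The coupled example then belongs to $\mathcal P(r,v)$, and
$$
\lambda\asymp1/v,\qquad \widetilde M\asymp M,\qquad K\ge c^{-1}\min(M,r).
$$

For (ii), (4.2) gives the lower bound $v/2$. This suffices unless $\sqrt M/v$ exceeds a large constant. In that case $v\le1$, $r$ is large, and Proposition 4.1(a) applies. It gives $e_C\ge1-1/\rho_{\rm over}\ge c^{-1}\sqrt M$.

For the other parts, suppose first that $M$ or $r$ is bounded by an absolute constant. Then (i) and (iv) follow from (4.2), and (iii) follows from the problem $A=0$, for which $\rho_{\rm over}=1$.

It remains to treat large $M$ and $r$. Proposition 4.1(c) gives (i) and (iv). For (iii), we may assume $v\le\ln r$, because the classes increase with $v$ and $M/\ln M\asymp r$ at $v=\ln r$. The condition $\lambda\ln\widetilde M\ge1$ is clear for $v\le1$. For $1<v\le\ln r$, it follows from $\lambda\ge2/\ln r$ and $\widetilde M\ge\sqrt r$. Thus Proposition 4.1(b) applies. ∎

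**Remark 4.1.** Since $A$ is invertible, a change of variables turns each example into a denoising problem with $A=I$. For $\lambda=2k$, we may take $y=d$, and then $\bar x=\mu_0$. Neither the residual nor the distance from the prior mean reveals the failure.

We may also replace each row by $k$ copies with $y_i=d_i=1$, translating $\mu_0$ accordingly. This leaves (4.1) unchanged and gives $n=km$ and $v_i\le m/n$. Hence, for problems with $v_i\le m/n$, the condition $m=o(n^{4/5})$ ensures $e_C\to0$, and the exponent cannot be increased.

**Remark 4.2.** The Laplace approximation can fail much earlier. Take $\lambda=2k$, $\epsilon=N^{-1/2}$ and $0<\gamma\le1$. At the mode, $u=0$, and the common value $w=x_j-\epsilon t$ satisfies
$$
w+e^{w+\epsilon t-C_{jj}/2}=1,\qquad t+2(e^{t-v_*/2}-1)=\sqrt N\,w.
$$
If $\epsilon t\le1/(8k)$, the first equation gives $w\ge1/(24k)$, and the second gives $e^t\ge\sqrt N/(72k)$. If $\epsilon t>1/(8k)$, the same bound is immediate. The Laplace variance of $u$ is therefore at most $ckN^{-1/2}C_{uu}$. For $k^2\ll N\ll k^4$, it is too small by an unbounded factor, whereas the VGA has $e_C\to0$ by Theorem 2.1(ii).

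## 5 Conclusions

We have determined the worst-case errors of the mean and covariance of the VGA for Poisson data, in terms of its effective dimension and its largest log-intensity variance. Uniform accuracy of the covariance ends at $rv^4\asymp1$. Beyond this point, overestimation is limited by $\min(M/\ln M,r)$, while underestimation can be much larger.

Two limitations remain. First, the constants are not optimized, and the coupled examples establish orders of growth only at very large problem sizes. Second, these examples use specially chosen priors and data. They do not decide whether the same failure occurs for a given smoothness prior with typical data.

## A The scalar bias

Here we prove Lemma 4.1. Differentiation gives $f'=k\,\mathrm{Var}\,x$ and $f''=k^2\,\mathbb E(x-f)^3$. The Brascamp–Lieb inequality gives $\mathrm{Var}\,x\le1/k$, and Borell's lemma then gives $|f''|\le c\sqrt k$.

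For $s=0$, put $h=(2k)^{-1/2}$ and $x=hz$. The density of $z$ is proportional to $e^{-z^2/2-W}$, where
$$
W=\frac{e^{hz-h^2/2}-1-hz-\frac{h^2}2(z^2-1)}{2h^2}=\frac h{12}H_3+\frac{h^2}{48}H_4+\frac{h^3}{240}H_5+\cdots,
$$
and $H_j$ are the monic Hermite polynomials. Since $W\ge-z^2/4$, the region $|z|>h^{-1/4}$ contributes less than any power of $h$. On its complement, $e^{-W}$ can be expanded through order $h^3$, with remainder $O(h^4(1+|z|)^{12})$.

For a standard normal $z$, we have $\mathbb E[zH_j]=0$ for $j\ge3$, and
$$
\mathbb E[zH_3^2]=0,\qquad \mathbb E[zH_3H_4]=24,\qquad \mathbb E[zH_3^3]=324.
$$
It follows that $\mathbb Ee^{-W}=1+O(h^2)$ and
$$
\mathbb E[ze^{-W}]=\Big(\frac{24}{12\cdot48}-\frac{324}{6\cdot12^3}\Big)h^3+O(h^4)=\frac{h^3}{96}+O(h^4).
$$
Thus $f(0)=h^4/96+O(h^5)=1/(384k^2)+O(k^{-5/2})$. ∎
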